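\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[onehalfspacing]{setspace}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\bigskip\noindent\textit{#1}\par\noindent\ignorespaces}
\newcommand{\pf}[1]{\bigskip\noindent{\large #1}\par\noindent\ignorespaces}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1}: \textit{#2}\par\noindent\ignorespaces}

\begin{document}

\title{Regularized into Trust}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Does a penalty on complex predictive models destroy long-run trust? Spiegler
(2025) showed that it largely does when a model is a partition of
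contingencies. I show that the conclusion is reversed for a class of smooth
learners that includes penalized logistic regression, kernel methods, splines
and neural networks. I study symmetric overlapping-generations games with
finitely many actions, one-period recall and a continuum of states. All
players best-reply to one model (or ensemble), fitted to the long-run
distribution of play. Under a generic no-ties condition, as the penalty
vanishes, limit equilibrium payoffs are continuous in the state, and some
equilibria converge to the best common action in almost every state. Under an
additional dominance condition, all equilibria do. In the trust game, it is
enough that the interval of costs extends slightly below zero. Yet no
deviation would be punished. Cooperation survives private payoff shocks that
are small enough given the penalty. For a spline learner and a constant cost,
it survives small shocks of fixed size, however small the penalty.
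\end{abstract}

\newpage

\section{Introduction}

Firms and individuals increasingly act on forecasts produced by machine
learning (ML). When a forecast concerns the behavior of people who use the
same tool, the model is trained on data that it helped to generate. Does this
feedback help or hinder long-run cooperation? In pricing applications, this is
the question of whether predictive ML facilitates collusion.

Spiegler (2025) proposed an equilibrium framework for this question. Each
member of an infinite sequence of players decides whether to trust his
successor, at a cost that depends on a public state. He predicts the
successor's reaction with a model that minimizes prediction error plus a
complexity penalty. A model is a partition of contingencies, and its
complexity is the number of cells. The findings are negative. For generic
costs and any positive penalty, the cooperation rate in (strong) equilibrium
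tends to zero as the number of states grows.

The partition serves as a stand-in for methods such as penalized regression.
This paper puts those methods themselves into the framework, and obtains the
opposite answer. Efficient cooperation becomes possible, and often it is the
only possibility.

The reason is simple to state. Players who see the same state and the same
forecast act alike. Their record therefore has two explanations: ``my
successor reacts to the state'' and ``my successor copies me.'' A count of
cells charges the same price for both. Standard methods do not. The first
explanation is a step function of the state, which is expensive. The second is
cheap.

\head{Preview of model and results}
I consider overlapping-generations (OLG) games with finitely many actions and
one-period recall. A player's payoff $u(\theta,a,b)$ depends on a state
$\theta$, his own action $a$ and his successor's action $b$. The state ranges
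over a convex subset of $\R^d$. All players hold the same belief, which is a
minimizer (or an average of minimizers) of long-run prediction loss plus $c$
times a complexity measure. I impose two conditions on this measure: simple
models vary slowly with the state, and the copying hypothesis is cheap to
approximate. Lasso and ridge logistic regression, Gaussian kernel methods,
Sobolev splines and neural networks with weight decay satisfy both.

The general results also require that models of bounded complexity leave
players indifferent only on a null set of states. This no-ties condition holds
for generic continuous payoffs. For logistic regression, Gaussian kernels and
networks with analytic activations, it holds in the linear trust game itself.

Theorem \ref{thm jumps} shows that as $c\to0$, equilibrium payoffs cannot jump
as a function of the state. The population can switch from $a$ to $b$ only
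where $u(\theta,a,a)=u(\theta,b,b)$. At the margin, players behave as if they
had internalized the whole externality.

Theorem \ref{thm main} is the main result. Call an action \textit{cooperative}
if it maximizes $u(\theta,a,a)$. For every game and learner that satisfy the
above conditions, some equilibria converge to cooperative play as $c\to0$.
Moreover, \textit{all} equilibria do so throughout any connected region of
states that share a unique cooperative action, provided that at one state in
the region no other common action is individually rational. In the trust game
with costs in $[-0.01,\,0.99]$, every equilibrium has a cooperation rate near
one when $c$ is small. Incentives are strict, and nobody conditions on his
predecessor's action.

I then consider two variations. First, I add private payoff shocks. Under
rational expectations, these eliminate costly trust (Bhaskar (1998)). Here,
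the conclusions of Theorem \ref{thm main} persist when the shocks are small
enough given $c$. Theorem \ref{thm fixed} goes further for a spline learner in
the trust game with a constant cost: for small shocks of fixed size, nearly
full trust is an equilibrium for \textit{every} $c\in(0,1]$. Second, I return
to partitions. In an example, merely requiring the partition to be a decision
tree changes the unique outcome from no costly trust to efficient trust.

\head{Related literature}
The game and the form of the equilibrium concept are due to Spiegler (2025),
who builds on Jehiel (2005) and Jehiel and Weber (2024). My results do not
contradict his; they show how much depends on the complexity measure. Spiegler
and Waizmann (2026) study partitions selected by cross-validation in static
games, where a player understands that her action does not affect the
predicted variable. Bhaskar (1998) and Bhaskar et al.\ (2013) show that under
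finite social memory, only Markov equilibria can be purified.

It is known that correlated play can make cooperation look profitable to
algorithms. In Cooper et al.\ (2015), Hansen et al.\ (2021), Baek et al.\
(2026) and Light and Wang (2026), sellers omit rivals' prices from their
models. Banchio and Mantegazza (2022) and Douglas et al.\ (2026) obtain
collusion from synchronized model-free learning; in the latter paper,
identical deterministic bandits always collude in a Prisoner's Dilemma. Sasaki
(2026) shows that when agents behave alike, a whole range of beliefs that
others move with oneself is self-confirming, including beliefs close to the
Kantian one of Roemer (2010). In the present paper, the learner sees every
public variable that drives behavior, and it may be able to approximate any
strategy. The penalty determines its counterfactual predictions, and the same
outcome is selected for a large class of learners and games.

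More broadly, equilibrium with mistaken counterfactuals is the subject of
Fudenberg and Levine (1993), Esponda and Pouzo (2016) and Spiegler (2016).
That regularization can create confounding was noted by Hahn et al.\ (2018);
see de Haan et al.\ (2019) for related errors in imitation learning. The
spread of an action from a small set of states recalls global games (Carlsson
and van Damme (1993)) and learning by similarity (Steiner and Stewart (2008)).
In Carlsson and van Damme's analysis, the marginal player regards both
opposing actions as equally likely, which selects the risk-dominant action.
Here he expects to be copied, which selects the efficient one.

\section{A Model}

Let $A$ be a finite set of actions, and let $\Theta\subset\R^d$ be a compact
convex set with non-empty interior. A public state $\theta\in\Theta$ is drawn
once, from a distribution $\mu$ with a continuous, strictly positive density.
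Players $1,2,\dots$ then move in turn, after an exogenous initial action. Each
observes the \textit{contingency} $(\theta,h)$, where $h$ is the preceding
action. A player who chooses $a$, and whose successor chooses $b$, earns
$u(\theta,a,b)$. The function $u$ is continuous, and I extend it linearly to
mixtures over $b$. The \textit{trust game} is the case $d=1$, $A=\{0,1\}$ and
$u=b-\theta a$.

A strategy is a measurable map $\sigma:\Theta\times A\to\Delta(A)$, used by
all players. In each state it defines a Markov chain on $A$. The long-run
distribution $p_\sigma$ over $(\theta,h,a)$ draws $\theta$ from $\mu$, $h$
from an invariant distribution of this chain, and $a$ from $\sigma(\theta,h)$.
If there are several invariant distributions, any measurable selection is
allowed.

An \textit{outcome} is a measurable map $\alpha:\Theta\to A$. I identify it
with the strategy that plays $\alpha(\theta)$ after every $h$. Denote
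\[
m(\theta,a)=u(\theta,a,a),\qquad
\underline{u}(\theta)=\max_a\min_b u(\theta,a,b).
\]
An action is \textit{cooperative} at $\theta$ if it maximizes
$m(\theta,\cdot)$. When $u$ is additively separable in $a$ and $b$, as in the
trust game, always playing it maximizes the long-run average payoff over all
action sequences.

\head{Benchmark: Rational expectations}
In the trust game with $\theta\in(0,1)$, any cooperation rate is consistent
with symmetric Nash equilibrium. Positive rates require indifferent players to
condition their mixing on $h$. Suppose each player's cost includes a small,
independent, atomless private shock. His best-reply is then almost surely
unique. It does not depend on $h$, which neither affects his payoff nor
reaches his successor. Hence no player can influence his successor, and
players trust only when their realized cost is negative. This is Bhaskar's
(1998) argument. $\blacksquare$

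\bigskip
A \textit{learner} consists of a non-empty set $\F$ of continuous maps
$f:\Theta\times A\to\Delta(A)$, called \textit{models}; a complexity measure
$J:\F\to[0,\infty)$; and a loss function $\ell$. Let $e_b$ be the point mass
on $b$. The loss is either quadratic, $\ell(q,b)=\frac12\|q-e_b\|^2$, or
logarithmic, $\ell(q,b)=-\log q(b)$. In the latter case, all models are
required to have full support. For $c>0$, let
\[
V_{c,\sigma}(f)=\int\ell(f(\theta,h),a)\,dp_\sigma(\theta,h,a)+cJ(f).
\]
With two actions and quadratic loss, the first term is Spiegler's mean squared
prediction error, up to a constant that does not depend on $f$. Spaces of
continuous functions carry the supremum norm throughout.

\begin{definition}[ML-optimality]
A belief $\hat\sigma:\Theta\times A\to\Delta(A)$ is ML-optimal w.r.t.\
$\sigma$ if it lies in the closed convex hull of the minimizers of
$V_{c,\sigma}$ over $\F$.
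\end{definition}

\begin{definition}[ML equilibrium]
A pair $(\sigma,\hat\sigma)$ is an ML equilibrium (MLEQ) if $\hat\sigma$ is
ML-optimal w.r.t.\ $\sigma$, and every action in the support of
$\sigma(\theta,h)$ maximizes $u(\theta,a,\hat\sigma(\theta,a))$ over $a$.
\end{definition}

\head{Regular learners}
The \textit{mirror belief} $f^\circ(\theta,h)=e_h$ says that every player
copies his predecessor. It need not belong to $\F$. Let
$\F_j=\{f\in\F:J(f)\le j\}$, and let
\[
\delta(j)=\inf_{f\in\F_j}\ \max_{\theta,h}\ \ell(f(\theta,h),h)
\]
measure how well models of complexity at most $j$ can approximate it.

\begin{definition}[Regularity]\label{def regular}
A learner is regular if there are constants $C>0$ and $k\ge0$ such that:
$(i)$ each $\F_j$ is closed, and its members are $C(1+j)^k$-Lipschitz in
$\theta$; and $(ii)$ $j^k\delta(j)\to0$ as $j\to\infty$.
\end{definition}

Here are three standard families. In the first two, either loss may be used,
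and $J(f)$ is the smallest penalty among the parameters that represent $f$.

\smallskip\noindent$(a)$ \textit{Neural networks.} Fix a fully connected
feed-forward architecture with input $(\theta,e_h)$, a softmax output, at
least $|A|$ units in each hidden layer, and a non-constant Lipschitz
activation. The penalty is the $\ell_1$ norm or the squared $\ell_2$ norm of
all weights and biases. Without hidden layers, this is lasso or ridge
\textit{logistic regression}.

\smallskip\noindent$(b)$ \textit{Gaussian kernels.} Let
$f(\theta,h)=\mathrm{softmax}(w_h+g_h(\theta))$, where $w_h\in\R^A$ and the
components of $g_h$ lie in the Hilbert space with reproducing kernel
$e^{-\|\theta-\theta'\|^2/2}$. The penalty is $\sum_h(\|w_h\|^2+\|g_h\|^2)$.

\smallskip\noindent$(c)$ \textit{Sobolev splines.} The loss is quadratic, $J$
is the squared Sobolev norm of a fixed integer order above $1+d/2$, and $\F$
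consists of all models for which it is finite.

\begin{proposition}\label{prop regular}
All the learners in $(a)$, $(b)$ and $(c)$ are regular.
\end{proposition}

\head{Ties}
The next condition plays the role that generic costs play in Spiegler (2025).

\begin{definition}[No ties]
A belief $f$ has no ties if, for almost every $\theta$, the numbers
$u(\theta,a,f(\theta,a))$, $a\in A$, are distinct. The game is tie-free for a
learner if this holds for $f^\circ$ and for every belief in the closed convex
hull of each $\F_j$.
\end{definition}

Call a learner \textit{analytic} if it is logistic regression, a network in
$(a)$ with a real-analytic activation (such as tanh or softplus), or the
kernel learner $(b)$.

\begin{proposition}\label{prop ties}
$(i)$ There is a residual set of continuous payoff functions that are tie-free
for every regular learner.

\noindent$(ii)$ Suppose $u$ extends to a real-analytic function of
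$\theta\in\R^d$. Suppose also that any two actions can be labeled $a,a'$ such
that $\min_b u(\theta,a,b)>\max_b u(\theta,a',b)$ at some $\theta\in\R^d$, not
necessarily in $\Theta$. Then the game is tie-free for every analytic learner.
\end{proposition}

The trust game satisfies the conditions in $(ii)$ for any $\Theta$: take
$\theta=2$. In a tie-free game with a regular learner, equilibrium
best-replies are unique in almost every state. Hence \textit{every MLEQ
strategy is an outcome}, up to a null set of states. A player who deviated
would face no reaction.

\head{Discussion}
The convex hull in the definition of ML-optimality matters only when several
models are optimal. Players may then use an ensemble of them, which guarantees
that equilibrium exists. Statements about \textit{all} MLEQ apply in
particular to those that use a single model. For ridge logistic regression and
Gaussian kernels with logarithmic loss, and for Sobolev splines, the training
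problem is strictly convex and ensembles never arise.

Nothing forces players to adopt the mirror belief. The learners in $(b)$ and
$(c)$ can approximate any strategy in $L^1(\mu)$, including the true one. The
mirror belief enters the analysis only as a competitor that an optimal model
must do as well as.

As in Spiegler (2025), all players share one belief, and the loss is computed
from the long-run distribution rather than from a sample. Unlike that paper, I
use a continuum of states, which corresponds to the many-state limit in which
his negative result is strongest. I also impose no refinement on predictions
at null contingencies. These are whatever the optimal models say.

\section{Examples}

\subsection{Example I: The lasso in the trust game}

Let $\theta$ be uniform on $[-z,1]$, where $0\le z<1$. Models are linear,
$f(1\mid\theta,h)=\beta_0+\beta_1\theta+\gamma h$, and are restricted to take
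values in $[0,1]$. The loss is quadratic and $J=|\beta_1|+|\gamma|$. The
perceived return to trust is $\gamma$, so players trust when $\theta<\gamma$.
Let $x$ be the cooperation rate.

If $x\in\{0,1\}$, the optimal model is constant, so $\gamma=0$. Otherwise,
since $a=h$ in the data, the unique optimal model is
\[
\beta_1=0,\qquad \gamma=\max\Big\{0,\ 1-\frac{c}{2x(1-x)}\Big\},\qquad
\beta_0=(1-\gamma)x.
\]
To see that $\beta_1=0$ is optimal, note that the derivative of the loss
w.r.t.\ $\beta_1$ has absolute value $(1-\gamma)x(1-x)(1+z)\le c$. Thus the
lasso discards the state, which is the true cause of behavior.

In equilibrium, $x=(\gamma+z)/(1+z)$. An MLEQ with $\gamma=0$ therefore exists
if and only if $c\ge2z/(1+z)^2$. The other MLEQ are the solutions of
\[
2(1+z)\,x(1-x)^2=c,\qquad \frac{z}{1+z}<x<1.
\]
When $z=0$ and $c$ is small, there are three equilibria, with $x=0$,
$x\approx c/2$ and $x\approx1-\sqrt{c/2}$. When $z>0$ and $c<2z/(1+z)^2$, the
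equilibrium is unique, and $x\to1$ as $c\to0$. A few states with negative
costs eliminate the low-trust equilibria. A few states with very high costs
supply the ``evidence'' that distrust is punished.

\subsection{Example II: Pricing}

Let $A$ be a finite grid of prices, $\Theta=[1,2]\times[0,1]$, and
\[
u(\theta,a,b)=a\,[\theta_1-a+\theta_2(b-a)].
\]
Here $\theta_1$ is the level of demand, and $\theta_2$ is the intensity of
competition with the next seller. The cooperative action is the monopoly
price, which maximizes $a(\theta_1-a)$ on the grid. Proposition
\ref{prop ties}$(ii)$ applies, as one sees by setting $\theta_2=0$.

When $\theta_2=0$, each seller is a true monopolist. Theorem \ref{thm main}
will imply that monopoly pricing spreads from these states to the rest. For
any analytic learner, the probability of the monopoly price tends to one as
$c\to0$, uniformly over all MLEQ. An auditor who tested for collusion by
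cutting one seller's price would observe no retaliation.

\section{General Results}

For a regular learner, define
\[
v(c)=\inf_j\,[\delta(j)+cj],\qquad
\rho(c)=v(c)\Big(1+\frac{v(c)}{c}\Big)^k.
\]
When consecutive players act alike, $v(c)$ bounds the optimal value of the
training objective. The quantity $\rho(c)$ then bounds, up to a constant, the
product of an optimal model's error and its Lipschitz constant. Everything in
this section rests on the following all-or-nothing property.

\begin{lemma}\label{lemma key}
Suppose the learner is regular. Then $\rho(c)\to0$ as $c\to0$. Let
$B\subset\Theta$ be compact and convex with non-empty interior, and let $t$ be
a number such that $m(\theta,a)\ne t$ for all $\theta\in B$ and $a\in A$.
There is a constant $C$ such that the following holds for every $c>0$. Let
$\hat\sigma$ be ML-optimal w.r.t.\ an outcome $\alpha$, and suppose that in
almost every state, $\alpha(\theta)$ is a best-reply to $\hat\sigma$ or is
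cooperative. Then at least one of the sets
\[
B^+=\{\theta\in B:m(\theta,\alpha(\theta))>t\},\qquad B^-=B\setminus B^+
\]
has probability at most $C\rho(c)$.
\end{lemma}

The first consequence restricts every limit of equilibria.

\begin{theorem}\label{thm jumps}
Suppose the learner is regular and the game is tie-free. Let $\alpha_n$ be an
MLEQ outcome for the penalty $c_n$, where $c_n\to0$. Then a subsequence
converges in probability to an outcome $\alpha$, and there is a continuous
function $U\ge\underline{u}$ on $\Theta$ such that
$m(\theta,\alpha(\theta))=U(\theta)$ for almost every $\theta$.
\end{theorem}

For intuition, consider a boundary between states in which everyone trusts and
states in which nobody does. On one side, the data say that trust is followed
by trust. On the other, they say that distrust is followed by distrust. An
optimal model fits both facts, and it is not steep, because an approximate
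mirror fits them cheaply. It must therefore make both predictions at the
boundary. The marginal player perceives a return of one, so the boundary can
only lie at $\theta=1$.

A \textit{region} is a connected component of the set of states in which the
cooperative action is unique. This action is constant within a region. A
region is \textit{anchored} if it contains a state $\theta$ at which
$m(\theta,b)<\underline{u}(\theta)$ for every non-cooperative action $b$.

\begin{theorem}\label{thm main}
Suppose the learner is regular and the game is tie-free. Then an MLEQ exists
for every $c>0$. Moreover, for every $\eps>0$ there is $\bar c>0$ such that
for all $c<\bar c$:

\noindent$(i)$ In some MLEQ, play is cooperative with probability above
$1-\eps$.

\noindent$(ii)$ In every MLEQ, the probability that the state lies in an
anchored region and play is not cooperative is below $\eps$. In particular, if
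all regions are anchored, play is cooperative with probability above $1-\eps$
in every MLEQ.
\end{theorem}

Part $(ii)$ follows from Theorem \ref{thm jumps}: a continuous payoff cannot
leave the cooperative level within a region. For part $(i)$, I introduce a
fictitious regulator who compels cooperation in some states whenever it falls
below one half. By Lemma \ref{lemma key}, one half implies nearly all, so in
equilibrium the regulator compels nobody.

In Example II, every region contains a state with $\theta_2=0$, and is
therefore anchored. In the trust game, the region $\{\theta>1\}$ is always
anchored, and the region $\{\theta<1\}$ is anchored if it contains a negative
cost. For this game, the proofs also give a rate.

\begin{corollary}\label{cor trust}
Consider the trust game with $\Theta=[\underline\theta,\bar\theta]$,
$\bar\theta<1$, and an analytic learner. There is a constant $D$ such that for
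all small $c$, with $\eps_c=c\,(\log\frac1c)^D$:

\noindent$(i)$ some MLEQ has a cooperation rate of at least $1-\eps_c$;

\noindent$(ii)$ no MLEQ has a cooperation rate in $(\eps_c,1-\eps_c)$;

\noindent$(iii)$ if $\underline\theta<0$, every MLEQ has a cooperation rate of
at least $1-\eps_c$.
\end{corollary}

Part $(i)$ covers $\Theta\subset(0,1)$, the range of costs in Spiegler (2025).

\section{Two Variations}

\subsection{Private Payoff Shocks}

So far, all but one action in each state has probability zero. Now suppose
that each player privately draws $\xi\in\R^A$, independently of everything
else, from a fixed distribution with a strictly positive density. Playing $a$
gives him an extra payoff $\eta\xi_a$, where $\eta>0$. In an
\textit{$\eta$-MLEQ}, $\sigma$ is the distribution of best-replies to
$\hat\sigma$, and $\hat\sigma$ is ML-optimal w.r.t.\ $\sigma$. Every action is
now played in every state, and $\sigma$ is independent of $h$.

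\begin{proposition}\label{prop shocks}
Suppose the learner is regular and the game is tie-free. An $\eta$-MLEQ exists
for all $c,\eta>0$. For every $\eps>0$ and every small enough $c$, there is
$\bar\eta(c)>0$ such that statements $(i)$ and $(ii)$ of Theorem
\ref{thm main} hold for $\eta$-MLEQ whenever $\eta<\bar\eta(c)$.
\end{proposition}

Spiegler (2025, Appendix II) points out that noise leads to strict,
history-independent best-replies, which undermine cooperation in his model.
Here they are no obstacle.

Proposition \ref{prop shocks} lets the shocks vanish before the penalty does.
One might expect the opposite order to restore rational expectations, since a
flexible learner with full-support data and a vanishing penalty should find
the truth. The next result shows that this need not happen.

Let $\theta$ be uniform on $[0,1]$, $A=\{0,1\}$ and $u=b-\kappa a$, where
$\kappa\in(0,1)$ is a constant. The state is thus payoff-irrelevant. Assume
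that the distribution function $F$ of $\xi_0-\xi_1$ is Lipschitz. Write
$f_h(\theta)=f(1\mid\theta,h)$. The learner is the \textit{first-order
smoothing spline}: the loss is quadratic,
\[
J(f)=\int_0^1\big[f_0'(\theta)^2+f_1'(\theta)^2\big]\,d\theta,
\]
and $\F$ consists of all absolutely continuous models with $J(f)<\infty$. This
setting lies outside the assumptions of Section 4, and it needs a separate
argument.

\begin{theorem}\label{thm fixed}
In this setting, for every $\eps>0$ there is $\bar\eta>0$ such that for every
$\eta\in(0,\bar\eta)$ and every $c\in(0,1]$, some $\eta$-MLEQ has a
cooperation rate above $1-\eps$.
\end{theorem}

Under rational expectations the cooperation rate is $F(-\kappa/\eta)$, which
is close to zero. Thus, for fixed $\eta$, ML equilibria need not approach Nash
equilibrium as $c\to0$. Statistical consistency concerns a fixed
data-generating process, whereas here the process changes with $c$. In the
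equilibria I construct, the propensity to trust oscillates with $\theta$, at a
wavelength of order $\sqrt{c\eta}$. The learner smooths most of this pattern
away and attributes the resulting correlation to reciprocity. The small ripple
that remains in its forecast is just enough to reproduce the pattern.

\subsection{Partitions and Decision Trees}

The reversal of Spiegler's conclusion is due to the learner, rather than to
the continuum of states or the negative costs. To see this, let $\theta$ be
uniform on $[-1,1]^2$, $A=\{0,1\}$ and $u=b-(\theta_1+\theta_2)a$. Use
Spiegler's objective: a model is a finite measurable partition of
$\Theta\times A$, the prediction in each cell is its long-run mean, the loss
is quadratic, and the penalty is $c$ per cell.

I compare two learners. The first may use any partition, subject to Spiegler's
\textit{strong} refinement, which assigns every contingency to a cell whose
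mean is nearest to the true behavior there. The second minimizes the objective
over \textit{decision trees}, with no refinement. Each node of a tree splits
on $h$ or on a threshold for one coordinate of $\theta$. In both cases,
players best-reply to a single optimal partition.

\begin{proposition}\label{prop trees}
In this example, let $c<7/64$. Each learner has a unique equilibrium outcome,
up to null sets. Under unrestricted partitions, players trust if and only if
$\theta_1+\theta_2<0$. Under decision trees, they trust if and only if
$\theta_1+\theta_2<1$.
\end{proposition}

With unrestricted partitions, any set of states is as cheap to describe as the
predecessor's action. In this example, making the true boundary even slightly
harder to describe is enough to produce efficient trust.

\section{Conclusion}

A complexity penalty can erase a real threat from players' beliefs, as
Spiegler (2025) showed. It can also create a threat that does not exist. For
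regular learners in tie-free games, the second effect sustains cooperation,
and in anchored regions it rules out everything else as the penalty vanishes.
The resulting forecasts are nearly perfect on the equilibrium data, and actual
strategies contain no rewards or punishments. In a pricing application,
neither a test of predictive accuracy nor a search for retaliation would
reveal why prices are high.

The analysis relies on symmetric players, one-period recall and a shared
belief. It concerns equilibrium, and does not show that repeated retraining
converges. Whether the selection result survives when players use different
learners remains open.

\bigskip\bigskip
\noindent{\LARGE Appendix I: Proofs}

\medskip\noindent Below, $C$ denotes constants that may change from line to
line. They never depend on $c$ or on the equilibrium. For a regular learner,
each $\F_j$ and its closed convex hull are compact by the Arzel\`a--Ascoli
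theorem, and $J$ is lower semicontinuous.

\pf{Proposition \ref{prop regular}}
$(a)$ The set $\F_j$ is a continuous image of a compact set of parameters. A
network's Lipschitz constant is at most a constant times the product of the
norms of its weight matrices. Hence condition $(i)$ holds with $k$ equal to
the number of layers.

Choose inputs $y_0,y_1$ at which the activation takes different values. Set
the weights on $\theta$ to zero. In each hidden layer, reserve one unit for
each $a\in A$, and choose weights such that it receives $y_1$ if $h=a$ and
$y_0$ otherwise. The output layer can then produce the logits $re_h$, for any
$r>0$. The penalty is $O(1+r^2)$, and $\ell(f(\theta,h),h)=O(e^{-r})$.
Therefore, for large $j$,
\begin{equation}\label{delta}
\delta(j)\le Ce^{-\sqrt j/C}.
\end{equation}

\noindent$(b)$ A function $g$ in the kernel's Hilbert space is
$\|g\|$-Lipschitz, which gives the bound in $(i)$. Balls in this space are
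weakly compact. Weak convergence implies pointwise convergence, which is
uniform on $\Theta$ by the Lipschitz bound. Hence $\F_j$ is closed. Taking
$g_h=0$ and $w_h=re_h$ gives (\ref{delta}).

\smallskip\noindent$(c)$ The Sobolev embedding theorem gives the Lipschitz
bound with $k=\frac12$, and weak compactness of balls gives closedness. Since
$f^\circ\in\F$, $\delta(j)=0$ for large $j$. $\blacksquare$

\pf{Proposition \ref{prop ties}}
$(i)$ Let $Z(u,f)$ be the probability of the states in which two actions tie
under $f$. This function is upper semicontinuous. For an integer $L\ge1$, let
$O_L$ be the set of $u$ such that $Z(u,f)<1/L$ for every $L$-Lipschitz belief
$f$. These beliefs form a compact set, so $O_L$ is open.

To see that $O_L$ is dense, take a Lipschitz $u$ and $\eps>0$. Label the
actions by distinct integers, and let $u_N=u+\eps a\sin(N\theta_1)$. Under
$u_N$, a tie between $a$ and $a'$ means that
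\[
u(\theta,a,f(\theta,a))-u(\theta,a',f(\theta,a'))=\eps(a'-a)\sin(N\theta_1).
\]
The left-hand side is $L'$-Lipschitz, where $L'$ does not depend on $N$ or on
the $L$-Lipschitz belief $f$. Two Lipschitz functions have the same gradient
almost everywhere on the set where they coincide. Hence, up to a null set,
ties occur only where $|\cos(N\theta_1)|\le L'/(\eps N)$. The probability of
this set tends to zero, so $u_N\in O_L$ for large $N$. For $u$ in the residual
set $\bigcap_LO_L$, no Lipschitz belief has ties.

\smallskip\noindent$(ii)$ Fix $j$. I claim that there is a neighborhood of
$\R^d$ in $\mathbb{C}^d$ to which all models in $\F_j$ extend holomorphically,
with locally uniform bounds. The logits have this property. For networks, this
is because they are jointly analytic in $\theta$ and in parameters that range
over a compact set. For kernels, write
$g(\theta)=\int e^{i\omega\cdot\theta}\hat g(\omega)\,d\nu(\omega)$, where
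$\nu$ is standard normal and $\|\hat g\|_{L^2(\nu)}=\|g\|$. Then $g$ is
entire, and $|g(\theta)|\le\|g\|e^{\|\mathrm{Im}\,\theta\|^2}$. By Cauchy's
estimates, the logits have imaginary parts in $[-\pi/4,\pi/4]$ on a smaller
common neighborhood. There the softmax is holomorphic, with components bounded
by $\sqrt2$. This proves the claim.

By Montel's theorem, every $f$ in the closed convex hull of $\F_j$ extends to
a real-analytic map $\R^d\times A\to\Delta(A)$. So does $f^\circ$. The
function $u(\theta,a,f(\theta,a))-u(\theta,a',f(\theta,a'))$ is therefore
real-analytic on $\R^d$. By assumption it is not identically zero, so its zero
set is null. $\blacksquare$

\pf{Lemma \ref{lemma key}}
For fixed $\lambda>0$, set $j=\lambda c^{-1/(k+1)}$. Regularity gives
$v(c)\le(\lambda+o(1))c^{k/(k+1)}$. Since $\lambda$ is arbitrary,
$v(c)=o(c^{k/(k+1)})$, and hence $\rho(c)\to0$. The rest of the proof has
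three steps.

\step{1}{The belief is smooth, and it is accurate on the path of play.}
Under $\alpha$, the data satisfy $a=h=\alpha(\theta)$. Hence the minimum of
$V_{c,\alpha}$ is at most $v(c)$. Every minimizer $f$ thus has
$J(f)\le v(c)/c$ and expected loss at most $v(c)$. Both losses satisfy
$\ell(q,b)\ge\frac12(1-q(b))^2$, and
$|u(\theta,b,q)-m(\theta,b)|\le2\|u\|_\infty(1-q(b))$. It follows that
\begin{gather}
\mathrm{Lip}(f)\le C(1+v(c)/c)^k,\label{lip}\\
\int\big[u(\theta,\alpha(\theta),f(\theta,\alpha(\theta)))
-m(\theta,\alpha(\theta))\big]^2\,d\mu\le Cv(c).\label{fit}
\end{gather}
These inequalities define a closed convex set, so they hold for $\hat\sigma$.

\step{2}{The perceived value separates $B^+$ from $B^-$, except on a small
set.}
Choose $\eps>0$ such that $|m-t|\ge4\eps$ on $B\times A$. Since $B$ is
connected, each $m(\cdot,a)$ stays on one side of $t$ throughout $B$. If all
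are below $t$, then $B^+$ is empty and we are done. Otherwise, cooperative
actions are above $t$, so $\alpha$ is a best-reply almost everywhere on $B^-$.

Fix a Lipschitz function $\tilde u$ within $\eps$ of $u$, and let
\[
W(\theta)=\max_a\tilde u(\theta,a,\hat\sigma(\theta,a)).
\]
Then $W$ obeys a bound of the form (\ref{lip}). Let $E$ be the set of states
in which the bracket in (\ref{fit}), evaluated at $\hat\sigma$, exceeds $\eps$
in absolute value. By Chebyshev's inequality, $\mu(E)\le Cv(c)$. On
$B^+\setminus E$,
\[
W(\theta)\ge m(\theta,\alpha(\theta))-2\eps\ge t+2\eps.
\]
Almost everywhere on $B^-\setminus E$, because $\alpha$ is a best-reply,
\[
W(\theta)\le m(\theta,\alpha(\theta))+2\eps\le t-2\eps.
\]

\step{3}{A small set cannot separate two large ones.}
Let $\phi$ be the function $(W-t+\eps)/(2\eps)$, truncated to $[0,1]$. It is
locally equal to $1$ at points of $B^+\setminus E$, and locally equal to $0$
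at almost all points of $B^-\setminus E$. Since $\mu$ is comparable to
Lebesgue measure,
\[
\int_B\|\nabla\phi\|\,d\theta\le C\,\mathrm{Lip}(W)\,\mu(E)\le C\rho(c).
\]
Let $\bar\phi$ be the Lebesgue average of $\phi$ on $B$. The Poincar\'e
inequality for convex sets (Acosta and Dur\'an (2004)) states that
\[
\int_B|\phi-\bar\phi|\,d\theta\le
\tfrac12\,\mathrm{diam}(B)\int_B\|\nabla\phi\|\,d\theta.
\]
If $\bar\phi\ge\frac12$, this gives $\mu(B^-\setminus E)\le C\rho(c)$.
Otherwise, it gives the same bound for $B^+\setminus E$. Since
$\mu(E)\le C\rho(c)$, the lemma follows. $\blacksquare$

\pf{Theorem \ref{thm jumps}}
Fix $\theta_0\in\Theta$. Group the actions into classes according to the value
of $m(\theta_0,\cdot)$, and place a threshold strictly between each pair of
consecutive values. Let $B(\theta_0)$ be the intersection of $\Theta$ with a
closed ball around $\theta_0$, small enough that no $m(\cdot,a)$ meets a
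threshold on it. For each $n$, let $A_n(\theta_0)$ be a median class of
$\alpha_n$ under $\mu(\cdot\mid B(\theta_0))$. Applying Lemma \ref{lemma key}
to the thresholds just above and just below this class gives
\begin{equation}\label{class}
\mu\{\theta\in B(\theta_0):\alpha_n(\theta)\notin A_n(\theta_0)\}\to0.
\end{equation}

Since $f^\circ$ has no ties, all classes are singletons for almost every
$\theta_0$. Countably many of the corresponding sets $B(\theta_0)$ cover all
such states. Pass to a diagonal subsequence along which $A_n(\theta_0)$ is
eventually constant for each of these sets. By (\ref{class}), $\alpha_n$
converges in probability to an outcome $\alpha$.

Now take any $\theta_0\in\Theta$. Some class occurs infinitely often in
(\ref{class}), so $\alpha$ lies in that class almost everywhere on
$B(\theta_0)$. Let $U(\theta_0)$ be the value of $m(\theta_0,\cdot)$ on this
class. Since $m$ is continuous, for every $\eps>0$ we have
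$|m(\theta,\alpha(\theta))-U(\theta_0)|\le\eps$ almost everywhere on some open
neighborhood of $\theta_0$ in $\Theta$. The same property at other points
gives $|U-U(\theta_0)|\le\eps$ everywhere on that neighborhood. Hence $U$ is
continuous. Covering $\Theta$ by finitely many such neighborhoods and letting
$\eps\to0$ shows that $U(\theta)=m(\theta,\alpha(\theta))$ almost everywhere.

Finally, the perceived payoff from a best-reply is at least
$\underline{u}(\theta)$, whatever the belief. By (\ref{fit}), it differs from
$m(\theta,\alpha_n(\theta))$ by a term that tends to zero in probability. Thus
$U\ge\underline{u}$ almost everywhere, and by continuity everywhere.
$\blacksquare$

\pf{Theorem \ref{thm main}}
Step 1 allows for the shocks of Section 5.1, for later use. The case $\eta=0$
is the unperturbed game.

\step{1}{An auxiliary fixed-point problem.}
Fix $c$. Comparison with any fixed model shows that there is $j$ such that,
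for every strategy, minimizers of $V_{c,\sigma}$ exist and lie in $\F_j$. Let
$K$ be the closed convex hull of $\F_j$.

Let $B_1,\dots,B_N\subset\Theta$, $N\ge0$, be disjoint closed balls. Suppose
that for each $i$ there are an action $a_i$ and a number $t_i$ such that
\begin{equation}\label{balls}
m(\theta,a_i)>t_i>m(\theta,a)\quad\text{for all }\theta\in B_i,\ a\ne a_i.
\end{equation}
For $\eta\ge0$, $f\in K$ and $\tau\in[0,1]^N$, define a history-independent
strategy $s=s_{\eta,f,\tau}$ as follows. On the open ball that is concentric
with $B_i$ and has $\tau_i$ times its radius, $s$ plays $a_i$. Elsewhere, it
is the distribution of best-replies to $f$ under shocks of size $\eta$, with
ties broken by a fixed order. Let $x_i$ be the probability that $s$ plays
$a_i$, conditional on $B_i$.

The map $(\eta,f,\tau)\mapsto s$ is continuous into $L^1(\mu)$, by dominated
convergence. For $\eta>0$ this uses the density of the shocks, and at $\eta=0$
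it uses the absence of ties. The expected loss of a model $g$ is
\[
\int\sum_{h,a}s(h\mid\theta)\,s(a\mid\theta)\,\ell(g(\theta,h),a)\,d\mu.
\]
This is jointly continuous in $s$ and $g\in\F_j$. (Under logarithmic loss, the
compact set $\F_j$ is uniformly bounded away from zero.) Since $J$ is lower
semicontinuous and does not depend on $s$, the set of minimizers is upper
hemicontinuous in $s$. So is its closed convex hull $\mathcal{M}(s)$, because
a closed $\eps$-neighborhood of a convex set is convex.

Let $[\,\cdot\,]$ denote truncation to $[0,1]$, and consider
\[
(f,\tau)\mapsto\mathcal{M}(s_{\eta,f,\tau})\times
\big\{\big([\tau_i+\tfrac12-x_i]\big)_{i\le N}\big\}.
\]
This correspondence maps the compact convex set $K\times[0,1]^N$ into itself.
It has non-empty convex values, and its graph is closed jointly in
$(\eta,f,\tau)$. By the Kakutani--Fan--Glicksberg theorem, it has a fixed
point for every $\eta$. When $N=0$, the fixed points are exactly the
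equilibrium beliefs. This proves existence.

\step{2}{Part $(i)$.}
Almost every state is the center of arbitrarily small balls that satisfy
(\ref{balls}). By Vitali's covering theorem, we can choose $B_1,\dots,B_N$,
independently of $c$, with total probability above $1-\eps/2$. Take any fixed
point for $\eta=0$. If $x_i<\frac12$, then $\tau_i=1$, which implies $x_i=1$,
a contradiction. Hence $x_i\ge\frac12$.

In each state, the outcome $s$ plays a best-reply to $f$ or a cooperative
action, and $f$ is ML-optimal w.r.t.\ $s$. Lemma \ref{lemma key}, applied to
$B_i$ and $t_i$, therefore gives
\begin{equation}\label{slack}
x_i\ge1-C\rho(c)\quad\text{for every }i.
\end{equation}
For small $c$ this exceeds $\frac12$, which forces $\tau=0$. Thus $(s,f)$ is
an MLEQ. By (\ref{slack}), its play is cooperative with probability above
$1-\eps$ when $c$ is small enough.

\step{3}{Part $(ii)$.}
Suppose the claim fails along a sequence $c_n\to0$, and take $\alpha$ and $U$
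from Theorem \ref{thm jumps}. By continuity,
$U(\theta)\in\{m(\theta,a):a\in A\}$ for every $\theta$. A region with
cooperative action $a$ is thus the disjoint union of two relatively closed
sets,
\[
\{U=m(\cdot,a)\}\quad\text{and}\quad\{U\le\max_{b\ne a}m(\cdot,b)\}.
\]
If the region is anchored, the first set is non-empty, because
$U\ge\underline{u}$. By connectedness, it is the whole region. Hence $\alpha$
is cooperative almost everywhere on the union of the anchored regions, a
contradiction. $\blacksquare$

\pf{Corollary \ref{cor trust}}
By (\ref{delta}), $v(c)=O(c\log^2\frac1c)$. Hence
$\rho(c)=O(c\log^{2k+2}\frac1c)$, and we can take $D=2k+3$. Condition
(\ref{balls}) holds with $B_1=\Theta$, $a_1=1$ and $t_1=(1-\bar\theta)/2$.
Part $(i)$ is (\ref{slack}), and part $(ii)$ is Lemma \ref{lemma key}. Part
$(iii)$ follows from part $(ii)$ and Theorem \ref{thm main}$(ii)$.
$\blacksquare$

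\pf{Proposition \ref{prop shocks}}
Existence was shown in Step 1 of the proof of Theorem \ref{thm main}. Fix a
small $c$. By compactness and the closed graph, any sequence of fixed points
with $\eta\to0$ has a subsequence that converges to a fixed point for
$\eta=0$. The associated strategies converge in $L^1(\mu)$. With $N=0$, this
transfers statement $(ii)$ to small $\eta$. With the balls of Step 2, every
fixed point for $\eta=0$ has $x_i>\frac12$ for all $i$, and is cooperative
with probability above $1-\eps$. The same therefore holds for small $\eta$.
Hence $\tau=0$, and statement $(i)$ follows. $\blacksquare$

\pf{Proposition \ref{prop trees}}
Beliefs take finitely many values, so best-replies are unique in almost every
state, and $a=h$ in the data. Splitting on $h$ thus gives an objective of
$2c$. An optimal partition therefore has one cell, or two cells and no error.

Whenever beliefs do not depend on $h$, players trust if and only if
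$\theta_1+\theta_2<0$, an event of probability $\frac12$. This rules out one
cell, whose objective would be $c+\frac14>2c$. So there are two cells and no
error. Both cells have positive probability, and their means are $0$ and $1$,
since otherwise merging them would save $c$.

With unrestricted partitions, the strong refinement puts $(\theta,0)$ and
$(\theta,1)$ in the same cell for almost every $\theta$. This gives the first
outcome. With trees, a split on a coordinate of $\theta$ would induce that
same outcome, which no such split predicts without error. The split is
therefore on $h$, the belief is $f^\circ$, and players trust if and only if
$\theta_1+\theta_2<1$, an event of probability $\frac78$. Both outcomes are
equilibria, because merging the two cells would raise the loss by $\frac14$
and $\frac7{64}$, respectively. $\blacksquare$

\bigskip\bigskip
\noindent{\LARGE Appendix II: Proof of Theorem \ref{thm fixed}}

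\step{1}{Reduction to a differential equation.}
Given a belief $(f_0,f_1)$, the probability of trust in state $\theta$ is
$s=F(z)$, where $z=(f_1-f_0-\kappa)/\eta$. Given $s$, the training objective
is, up to a constant,
\[
\int_0^1\big[s(f_1-s)^2+(1-s)(f_0-s)^2+c(f_0')^2+c(f_1')^2\big]\,d\theta.
\]
It is strictly convex. It therefore suffices to find $[0,1]$-valued functions
that solve
\[
cf_1''=s(f_1-s),\qquad cf_0''=(1-s)(f_0-s),
\]
with $s=F(z)$ and zero derivatives at both endpoints. Let
$y=\theta/\sqrt{c\eta}$, and let dots denote derivatives w.r.t.\ $y$. The
equations become
\begin{equation}\label{ode}
\ddot f_1=\eta\,s(f_1-s),\qquad
\ddot z=s(f_1-s)-(1-s)(f_1-\kappa-\eta z-s).
\end{equation}
We need $\dot f_1=\dot z=0$ at $y=0$ and at $y=\Lambda=(c\eta)^{-1/2}$. The
penalty now enters only through $\Lambda$. The system is autonomous and
invariant to reversing $y$. Hence a solution whose derivatives vanish at $0$
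and $T$ extends by reflection to one whose derivatives vanish at all multiples
of $T$.

\step{2}{The system at $\eta=0$.}
Let $\eta=0$ and $f_1\equiv\beta\in(\kappa,1)$. Then $\ddot z=q_\beta(F(z))$,
where
\[
q_\beta(s)=s(\beta-s)-(1-s)(\beta-\kappa-s).
\]
This concave quadratic is negative at $0$ and $1$, and positive at
$\beta-\kappa$ and $\beta$. Its roots thus satisfy
$0<s_-<\beta-\kappa<\beta<s_+<1$. For $r\in(0,1]$, consider (\ref{ode}) with
the initial conditions
\[
f_1(0)=\beta,\qquad F(z(0))=s_-+r(\beta-s_-),\qquad \dot f_1(0)=\dot z(0)=0.
\]
At $\eta=0$, we have $\ddot z(0)>0$ and
$\frac12\dot z^2=\int_{z(0)}^zq_\beta(F(w))\,dw$. Since $q_\beta(1)<0$, $z$
increases until a finite first time $T>0$ at which $\dot z=0$. At that time
$s>s_+$, so $\ddot z(T)<0$. These strict signs of $\ddot z$ at $0$ and $T$
imply that, on any compact set of values of $(\beta,r)$, the time $T$ remains
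well-defined for small $\eta$ and is continuous in $(\beta,r,\eta)$. So is
\[
I=\int_0^Ts(f_1-s)\,dy.
\]
Since $\dot f_1(T)=\eta I$, we are looking for zeros of $I$. The following
three facts hold at $\eta=0$.

\smallskip\noindent$(A)$ If $r=1$, then $s>\beta$ on $(0,T]$, so $I<0$.

\smallskip\noindent$(B)$ As $r\to0$, $I\to\infty$, uniformly over compact sets
of $\beta$. Indeed, $r=0$ is a rest point, so the time spent with
$s\le\beta-\kappa$ diverges. The integrand is at least $s_-\kappa$ during this
time. It is negative only after $s$ crosses $\beta$. The time from that
crossing to $T$ is a continuous function of $\beta$ and of the crossing speed,
which is bounded. Hence this time is bounded.

\smallskip\noindent$(C)$ If $I=0$, the average of $s$ on $[0,T]$ is
$\bar s=(\beta-\kappa)/(1-\kappa)$. Moreover, $T\to\infty$ as $\beta\to1$,
uniformly over such zeros. To see this, note that $I=0$ and $\dot z(T)=0$
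imply
\begin{equation}\label{balance}
\int_0^T(1-s)(\beta-\kappa-s)\,dy=0.
\end{equation}
Adding (\ref{balance}) to $I=0$ gives the formula for $\bar s$. Equation
(\ref{balance}) also implies $s(0)<1-\kappa$. Let $\beta>1-\kappa/2$, so that
$s(T)>1-\kappa/2$. Since $|\ddot z|\le1$, $s$ stays below $1-\kappa/2$ for a
time of at least
\[
y_0=\sqrt{2\,[F^{-1}(1-\kappa/2)-F^{-1}(1-\kappa)]}.
\]
Hence $T(1-\bar s)\ge\kappa y_0/2$, while $\bar s\to1$ as $\beta\to1$.

\step{3}{Solutions with a prescribed length.}
Choose $\beta_0<1$ such that $(\beta_0-\kappa)/(1-\kappa)>\max\{0,1-\eps\}$.
Keep $\eta=0$ for the moment. By $(B)$, the zeros of $I$ with $\beta=\beta_0$
form a compact set, so $T<T_0$ on this set for some $T_0$. By $(C)$, there is
$\beta_1\in(\beta_0,1)$ such that $T>2T_0$ at all zeros with $\beta=\beta_1$.
By $(B)$, there is $r_0\in(0,1)$ such that $I>0$ whenever $r=r_0$ and
$\beta\in[\beta_0,\beta_1]$. Thus, for a large enough $M$, the four sides of
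the rectangle $Q=[\beta_0,\beta_1]\times[r_0,1]$ satisfy
\begin{align*}
I&>0\ \text{ at }r=r_0, & T-M|I|&<T_0\ \text{ at }\beta=\beta_0,\\
I&<0\ \text{ at }r=1, & T+M|I|&>2T_0\ \text{ at }\beta=\beta_1.
\end{align*}
By continuity and compactness, there is $\bar\eta\in(0,T_0^{-2})$ such that
for all $\eta<\bar\eta$: these four inequalities persist; $f_0$ and $f_1$ lie
in $(0,1)$ on $[0,T]$ throughout $Q$; and $\bar s>1-\eps$ at every zero of $I$
in $Q$.

Fix $\eta\in(0,\bar\eta)$ and $c\in(0,1]$. Then $\Lambda\ge T_0$, so
$T^*=\Lambda/\lfloor\Lambda/T_0\rfloor$ lies in $[T_0,2T_0]$. Let $\lambda$ be
the affine function with $\lambda(\beta_0)=-1$ and $\lambda(\beta_1)=1$, and
let
\[
G=T-T^*+\lambda(\beta)M|I|.
\]
The continuous function $G$ has opposite signs on one pair of opposite sides
of $Q$, and $I$ has opposite signs on the other pair. By the
Poincar\'e--Miranda theorem (Kulpa (1997)), they have a common zero. At this
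point, $T=T^*$ and $\dot f_1(T)=\dot z(T)=0$. Since $\Lambda$ is an integer
multiple of $T^*$, reflection yields the solution required in Step 1. Its
cooperation rate is $\bar s>1-\eps$. $\blacksquare$

\end{document}
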